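# MARGINALLY COHERENT ESTIMATORS OF MULTIVARIATE DENSITY FUNCTIONS: KERNEL STRUCTURE AND OPTIMAL RATES

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** Call an estimator of a $k$-variate density, $k\ge2$, coherent if the estimates it produces from the $k$-tuples of columns of any data matrix are marginals of one probability distribution. No linearity or continuity is assumed. We prove that a coherent estimator with bias $\delta$ at two fixed analytic densities is a mixture of product kernels. For data with standard normal marginals these kernels sit at the observations and have width $O(\sqrt\delta)$, measured on a fixed bounded scale. The expected $L^1$ error at one of the two densities is at least of order $n^{-2/(k+4)}$. This is the minimax rate of coherent estimators on every class, however smooth, that contains the two densities and obeys second order smoothness and moment bounds. Bierens's normal kernel estimator attains it. The lower bound needs coherence only for matrices with $n^4$ columns, and for $k=2$ it fails with $n^{1/21}$ columns. We also prove that coherent estimators cannot adapt to unknown Hölder smoothness.

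## 1. INTRODUCTION

A multivariate density estimate is mostly inspected through its marginals. It is natural to ask that these do not contradict each other, and that the estimate for given variables does not change when other variables are added to the data. Bierens (1983) sought estimators that share the structural properties of a density. He noted that, for a fixed window width, his Sample Moments Integrating Normal Kernel (SMINK) estimator commutes with marginalization, and he designed his modified estimator so as to keep this property. He also wanted the window width to be chosen from the data.

The ordinary kernel estimator with a nonnegative kernel has expected $L^1$ error of order $n^{-2/(k+4)}$ at best, however smooth the density (see Rosenblatt, 1956, Devroye and Penrod, 1984, and Holmström and Klemelä, 1992 for results of this type). Such bounds concern estimators of a prescribed form. Nonnegativity alone is no obstacle, since nonlinear corrections give nonnegative estimators with faster rates (Terrell and Scott, 1980; Gajek, 1986). Commuting with marginalization alone is no obstacle either, since signed product kernels of high order do so. Terrell and Scott (1992) showed that sufficiently regular estimators can be written in a generalized kernel form, but their kernel may be signed and may depend on the whole sample, so no limit on the rate follows.

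The question is thus whether any estimator, of whatever form, can have both properties and improve on the rate of the kernel method. We show that for $k\ge2$ none can, even when the density is known to be one of two given densities.

In Section 2 we state the coherence condition and show that it forces a kernel structure, together with the sampling error of a kernel estimator. In Section 3 we attach to every coherent estimator a window width for which the SMINK estimator is as good, up to a constant, in all dimensions from 2 to $k$ at once. We then show that coherence excludes adaptation to smoothness. An example in Section 4 shows that, for $k=2$, the number of columns covered by the condition must grow at least like a power of $n$.

The closest axiomatic result that we know is McConway's (1981) derivation of linear opinion pools from a marginalization property. West (1991) studies a different marginalization requirement for kernel estimates, which concerns successive observations. Liu (2021) bounds the communication needed to estimate a density when the columns are held by different parties. Our proofs borrow from several sources:

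- tensorization of correlation (Witsenhausen, 1975), and the link between positive definiteness and positive Taylor coefficients (Schoenberg, 1942);
- the theorem of Friedgut, Kalai and Naor (2002), with its proof by squaring the linear part (see O'Donnell, 2014);
- the entropy method for finite de Finetti theorems (Raghavendra and Tan, 2012; Brandão and Harrow, 2017);
- complex Riesz products (Salem and Zygmund, 1947).

## 2. COHERENT ESTIMATORS OF A DENSITY FUNCTION

**2.1. The marginal condition.** Throughout, $k\ge2$. The data matrix $X=(x_{ji})$ has i.i.d. rows $x_1,\dots,x_n$ with density $h$ on $\mathbb R^k$, and columns $\xi^1,\dots,\xi^k\in\mathbb R^n$. An *estimator* is a probability distribution $\hat H(\cdot|X)$ on $\mathbb R^k$ that depends measurably on $X$. Its risk is
$$r(\hat H,h)=E_h\|\hat H-h\|,$$
where $\|\cdot\|$ is the total variation norm, which for densities is the $L^1$ norm. For $K\ge 2k$ we consider

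**Condition M($K$):** *For every $n\times K$ matrix $(\xi^1,\dots,\xi^K)$ there is a probability distribution on $\mathbb R^K$ whose marginal on any distinct coordinates $i_1,\dots,i_k$ is $\hat H(\cdot|\xi^{i_1},\dots,\xi^{i_k})$.*

We call $\hat H$ *coherent* if this holds for every $K$.

Under M($K$), the marginal of $\hat H$ on any $l$ coordinates depends only on the corresponding columns. To see this, place two data matrices that share those columns inside one larger matrix. We denote this $l$-variate estimator by $\hat H_l$. It satisfies M($K$) too.

The condition treats all variables alike, but this loses nothing. Suppose an estimator for $K$ named variables has $k$-variate marginals that depend only on their own columns. Averaging over all assignments of names gives an estimator that satisfies M($K$), and by convexity its risk is at most the average risk of those marginals.

A large class of coherent estimators is given by the *product mixtures*
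$$\hat H(\cdot|X)=E_\omega\big[Q_\omega(\cdot|\xi^1)\otimes\cdots\otimes Q_\omega(\cdot|\xi^k)\big]. \tag{2.1}$$
Here $\omega$ is a random element independent of the data, and $Q_\omega(\cdot|\xi)$ is a distribution on $\mathbb R$, measurable in $(\omega,\xi)$. Product kernel estimators have this form, even if each window width is computed from its own column.

The SMINK estimator $\hat S_\gamma$ with window width $\gamma\in(0,1]$ is also a product mixture. It is the distribution of
$$\sqrt{1-\gamma^2}\,x_J+\big(1-\sqrt{1-\gamma^2}\big)\bar x+\frac{\gamma}{\sqrt n}\sum_{j=1}^n\zeta_j(x_j-\bar x), \tag{2.2}$$
where $J$ is uniform on $\{1,\dots,n\}$ and the $\zeta_j$ are independent standard normal variables. Formula (2.2) also covers singular sample variance matrices.

**2.2. The kernel structure.** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put
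$$f=\sqrt{180/61}\,\big(\Phi^2+\Phi-5/6\big).$$
Then $f'>0$, $\sup f^2<5$, and
$$\int f\varphi=0,\qquad \int f^2\varphi=1,\qquad \kappa=\int f^3\varphi>0 .$$
Fix $\theta\in(0,1/5]$. In every dimension $l\ge2$ define the densities
$$h_0(y)=\prod_{i=1}^l\varphi(y_i),\qquad h_1(y)=h_0(y)\{1+\theta f(y_1)f(y_2)\}. \tag{2.3}$$
Both have standard normal marginals, so that each column of the data has distribution $\lambda=\varphi^{\otimes n}$. The only information we use about the accuracy of an estimator is its bivariate bias at these two densities,
$$\delta=\max_{i=0,1}\|E_{h_i}\hat H_2-h_i\|. \tag{2.4}$$

**Theorem 1:** *Let $\hat H$ be coherent. Then $\hat H$ has the form (2.1) for almost every $X$. Moreover there is an index $J=J(\omega)\in\{1,\dots,n\}$ such that*
$$E_\omega\iint\{f(y)-f(\xi_J)\}^2\,Q_\omega(dy|\xi)\,\lambda(d\xi)\le C\delta, \tag{2.5}$$
*where $C$ depends only on $\theta$.*

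*Proof:* Appendix.

A draw from the estimate is thus obtained as follows. One selects a row without looking at the data. One then perturbs its coordinates, independently given $\omega$, each perturbation using only its own column. For data with standard normal marginals the perturbations have root mean square size $O(\sqrt\delta)$ on the scale $f$. In this sense $\hat H$ is a kernel estimator with window width $O(\sqrt\delta)$.

**2.3. The Dirac catastrophe.** If $\delta=0$, Theorem 1 says that $\hat H$ is almost everywhere a weighted empirical distribution. So a coherent estimator that is unbiased at just two densities collapses to point masses. The next theorem gives the quantitative form of this collapse.

**Theorem 2:** *Let $h$ be any continuous density on $\mathbb R^k$ with standard normal marginals. There are $c,\delta_0>0$, depending only on $h$ and $\theta$, such that every coherent estimator with $\delta\le\delta_0$ satisfies*
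$$r(\hat H,h)\ge c\min\{1,(n\delta^{k/2})^{-1/2}\}.$$

*Proof:* Appendix.

The bound holds at each such $h$, even for an estimator designed with knowledge of $h$. Applying one increasing bijection to all variables changes neither coherence nor the loss. Hence $\varphi$ may be replaced by any positive continuous density, both here and in Theorem 3.

## 3. THE WINDOW WIDTH

**3.1. Rate optimality of the SMINK estimator.** Put
$$R_l=\max_{i=0,1}r(\hat H_l,h_i),\qquad e_l(\gamma)=\gamma^2+\min\{1,(n\gamma^l)^{-1/2}\}.$$
The main lower bound needs the marginal condition only for polynomially many columns.

**Theorem 3:** *Let $\hat H$ satisfy M($n^4$), and define $\gamma>0$ by*
$$\gamma^2=\min\{1/2,\ \delta+n^{-1/3}\}. \tag{3.1}$$
*Then for $2\le l\le k$ and $n\ge n_0$,*
$$R_l\ge c\,e_l(\gamma)\ge c\,n^{-2/(l+4)},$$
*where $c>0$ and $n_0$ depend only on $l$ and $\theta$.*

*Proof:* Appendix.

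Without the marginal condition one could test $h_0$ against $h_1$ and obtain an exponentially small risk.

For the matching upper bound, let $\mathcal H_l(B)$ be the class of twice continuously differentiable densities on $\mathbb R^l$ whose variance matrix has all eigenvalues at least $1/B$, and which satisfy
$$\int\big\{|x|^{l+2}h+(1+|x|)|\nabla h|+|\nabla^2h|\big\}dx\le B.$$
We take $B$ so large that the class contains $h_0$ and $h_1$.

**Theorem 4:** *For $0<\gamma^2\le1/2$,*
$$\sup_{h\in\mathcal H_l(B)}r(\hat S_\gamma,h)\le C\,e_l(\gamma), \tag{3.2}$$
*where $C$ depends only on $l$ and $B$. Consequently:*

(i) *If $\hat H$ satisfies M($n^4$) and $\gamma$ is given by (3.1), the left side of (3.2) is at most $C'R_l$ for $2\le l\le k$ and $n\ge n_0$. Here $C'$ depends only on $l$, $B$ and $\theta$.*

(ii) *For every class $\mathcal H$ with $\{h_0,h_1\}\subset\mathcal H\subset\mathcal H_k(B)$,*
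$$\inf_{\hat H\ \mathrm{coherent}}\ \sup_{h\in\mathcal H}r(\hat H,h)\asymp n^{-2/(k+4)}.$$

*Proof:* Appendix.

The same $\gamma$ governs all dimensions, and this has two further consequences. First, $R_l=O(n^{-2/(l+4)})$ forces $\gamma\asymp n^{-1/(l+4)}$. A coherent estimator can therefore attain the rate in (ii) in at most one dimension $l\ge2$.

Second, consider a method that is defined in all dimensions and commutes with deleting and permuting columns. If its risk at $h_0$ and $h_1$ tends to zero in every fixed dimension, then $n\gamma^l\to\infty$ for every $l$. Hence $n^aR_2\to\infty$ for every $a>0$: its bivariate estimates converge at no polynomial rate.

**3.2. Can the window width be chosen from the data?** A data-driven window width can give a kernel estimator the rate appropriate to the unknown smoothness, up to the second order (see Devroye and Lugosi, 1996). The next result shows that no coherent estimator can do this, near any density.

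**Theorem 5:** *Let $h$ be a density on $\mathbb R^k$ that is bounded away from zero on a cube, and let $s,L>0$. Let $\mathcal U$ consist of the densities $h+u$, where $u$ is smooth, is supported in the cube, and has Hölder norm of order $s$ at most $L$. If a sequence of coherent estimators satisfies*
$$\sup_{h'\in\mathcal U}r(\hat H,h')=O(n^{-s/(2s+k)}),$$
*then*
$$\liminf_{n\to\infty}\ n^{s/(2s+k)}\,r(\hat H,h)>0 .$$

*Proof:* Appendix.

Thus a coherent estimator that attains the usual rate for some $s<2$ near $h$ has that same slow rate at $h$ itself, however smooth $h$ may be. Coherence and adaptive smoothing exclude each other.

## 4. AN EXAMPLE

We now show that the number of columns in Theorem 3 cannot be reduced below a power of $n$.

**Theorem 6:** *For $k=2$ and large $n$ there is a density estimator that satisfies M($\lfloor n^{1/21}\rfloor$) and has $R_2=O(n^{-2/5})$.*

*Proof:* Transform all variables by $\Phi$. Divide $[0,1]$ into $M=\lceil n^{1/5}\rceil$ equal bins, with nodes numbered $0,\dots,M$. Choose a row $J$ uniformly. Move each of its two coordinates to the left or right node of its bin, according to fair signs $\sigma_1,\sigma_2$. Then draw each coordinate from the normalized piecewise linear hat function at that node.

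We let the signs have correlation $\rho_z$, where $z$ is the cell (product of bins) containing row $J$. The numbers $\rho_z$ will be computed from the two columns, symmetrically, and will satisfy $|\rho_z|\le K^{-2}$ with $K=\lfloor n^{1/21}\rfloor$. Then M($K$) holds. Indeed, for $K$ columns we can use one $J$ and give the signs the distribution $2^{-K}(1+\sum_{a<b}\rho^{ab}\sigma_a\sigma_b)$, where $\rho^{ab}$ is the correlation prescribed for row $J$ by columns $a$ and $b$.

Let $\hat q$ be the array of node probabilities when $\rho=0$, and put $q^i=E_{h_i}\hat q$. Let $\hat\imath=1$ if $n^{-1}\sum_jf(x_{j1})f(x_{j2})>\theta/2$ for the original data, and $\hat\imath=0$ otherwise. Let $v,v'$ be the vectors of row and column sums of $q^{\hat\imath}-\hat q$, and let $\pi$ be the uniform probability vector on the nodes. The array
$$D=q^{\hat\imath}-\hat q-v\otimes\pi-\pi\otimes v'$$
has zero row and column sums.

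For the cell $z=(m,m')$ let $V_z=\sum_{a<m,\,b<m'}D_{ab}$, and let $\hat p_z$ be the fraction of rows in $z$. Put $\rho_z=4V_z/\hat p_z$ if all these numbers are defined and at most $K^{-2}$ in modulus. Otherwise put $\rho=0$. In the first case the node probabilities change by the mixed second differences of $V$, so they become $\hat q+D$.

Under $h_i$, Hoeffding's inequality shows that with probability $1-O(1/n)$ we have $\hat\imath=i$, all $|V_z|\le C\sqrt{\log n/n}$, and all $\hat p_z\ge cM^{-2}$. Since $n^{-1/10}\sqrt{\log n}=o(K^{-2})$, the first case then applies. The node probabilities then differ from $q^i$ in $\ell^1$ by at most $|v|_1+|v'|_1$, which has expectation $O(\sqrt{M/n})$.

Finally, the smoothing acts on a function of one variable by interpolating linearly its averages over the bins adjacent to each node. It preserves constants, and it changes the quadratic $f\circ\Phi^{-1}$ by $O(M^{-2})$ in $L^1$. So $q^i$ yields a density within $O(M^{-2})$ of the true one, and $R_2=O(M^{-2}+\sqrt{M/n})$. Q.E.D.

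The rate $n^{-2/5}$ beats the bound $n^{-1/3}$ of Theorem 3. We have not determined the critical exponent between $1/21$ and $4$, nor the sharp constants in Theorem 4.

## Appendix

The proofs rest on four lemmas. The letters $c,C$ denote positive constants that do not depend on $n$ or on the estimator.

Divide $\mathbb R$ into $N\ge2$ intervals, on each of which $f$ varies by at most $5/N$. Let $\hat H^N$ be the estimator obtained by drawing from $\hat H$ and then redrawing each coordinate, independently, from $\varphi$ conditioned on its interval.

**Lemma A:** (i) *If $\hat H$ satisfies M($K$) with $K\ge4k^2$, there is a product mixture $\tilde H$ with*
$$E_{h_0}\|\hat H^N-\tilde H\|\le Ck(\log N)^{1/2}K^{-1/4}.$$
(ii) *A coherent estimator equals a product mixture for almost every $X$.*

*Proof:* (i) For an $n\times K$ matrix, consider the probability vectors on $\{1,\dots,N\}^K$ whose $k$-variate marginals are the interval probabilities prescribed by $\hat H$. They form a nonempty polytope. Select its element of least Euclidean norm. This element is unique, is a Borel function of the matrix, and commutes with permutations of the columns.

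Draw the columns independently from $\lambda$, and draw interval labels $U_1,\dots,U_K$ from the selected vector. The pairs $Z_a=(\xi^a,U_a)$ are exchangeable.

Let $D_s$ be the conditional entropy of $U_K$ given $\xi^K,Z_1,\dots,Z_s$. It is nonincreasing in $s$ and lies in $[0,\log N]$. Put $m=\lfloor\sqrt K\rfloor$, so that $mk\le K/2$. There is $\nu\le(m-1)k$ with
$$D_\nu-D_{\nu+k}\le(\log N)/m .$$
Since the columns are independent, mutual information satisfies
$$(K-s)\,I(\xi^{s+1};Z_1,\dots,Z_s)\le I(\xi^{s+1},\dots,\xi^K;Z_1,\dots,Z_s)\le s\log N .$$

Put $\omega=(Z_1,\dots,Z_\nu)$, and let $Q'_\omega(\cdot|\xi)$ be the conditional distribution of $U_{\nu+1}$ given $\omega$ and $\xi^{\nu+1}=\xi$. Compare the distribution of $(\omega,Z_{\nu+1},\dots,Z_{\nu+k})$ with the model in which, given $\omega$, the last $k$ pairs are i.i.d. from $\lambda(d\xi)Q'_\omega(\cdot|\xi)$. By the chain rule and exchangeability, the Kullback–Leibler divergence from this model equals
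$$\sum_{s=\nu}^{\nu+k-1}\big\{I(\xi^{s+1};Z_1,\dots,Z_s)+D_\nu-D_s\big\}\le k(2k+2)\frac{\log N}{\sqrt K}.$$
Apply Pinsker's inequality, discard $\omega$, and replace each label by a draw from $\varphi$ conditioned on its interval. The $k$ columns have the same distribution in both models, so (i) follows.

(ii) In the same construction take $N=K\to\infty$, and let $Y_a$ be the draw from interval $U_a$. Redrawing moves $f(y_i)$ by at most $5/N$. Hence the distribution of $(\xi^a,Y_a)_{a\le k}$ converges weakly to $\lambda^{\otimes k}(dX)\hat H(dy|X)$.

By exchangeability all finite-dimensional distributions are tight. A diagonal subsequence gives an infinite exchangeable sequence whose first $k$ terms have this limiting distribution. By de Finetti's theorem the sequence is i.i.d. given a random measure $\omega$. The columns are i.i.d. from $\lambda$, so the law of large numbers shows that the first marginal of $\omega$ is $\lambda$ almost surely. Disintegrating $\omega$ as $\lambda(d\xi)Q_\omega(dy|\xi)$ gives (2.1). Q.E.D.

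Now draw the data from $h_0$ and draw $Y$ from the estimate. For bounded $g$ put
$$m(g)=Eg(Y_1)^2,\qquad a_0(g)=Eg(Y_1)g(Y_2),\qquad a_1(g)=E\Big[g(Y_1)g(Y_2)\sum_jf(x_{j1})f(x_{j2})\Big].$$
Let $\psi=f^2-1-\kappa f$, so that $\int\psi\varphi=\int\psi f\varphi=0$. We shall need the inequalities
$$m(f)\le1+\Delta,\qquad a_1(f)\ge1-\Delta,\qquad a_0(\psi)+a_1(\psi)\le\Delta. \tag{A1}$$

**Lemma B:** *Under M($K$), (A1) holds with $\Delta=C(\delta+n^3/K)$, where $C$ depends only on $\theta$.*

*Proof:* Let $g$ be $f$ or $\psi$, and put $G(\xi,\xi')=\int g(y_1)g(y_2)\hat H_2(dy|\xi,\xi')$.

*Step 1: $G$ is nearly positive definite.* For any $K$ columns and any signs $\sigma_a$, the square $\{\sum_a\sigma_ag(y_a)\}^2$ has a nonnegative integral under the distribution provided by M($K$). Hence
$$\sum_{a\ne b}\sigma_a\sigma_bG(\xi^a,\xi^b)\ge-K\sup g^2 .$$
Given a finite signed measure $\mu\neq0$ on $\mathbb R^n$, draw the columns independently from $|\mu|/\|\mu\|$ and take $\sigma_a=(d\mu/d|\mu|)(\xi^a)$. This gives
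$$\int G\,d(\mu\otimes\mu)\ge-C\|\mu\|^2/K. \tag{A2}$$

*Step 2: Interpolation between independent and identical columns.* Let $\iota_z$ be the unit mass at $z$, and let $\nu_z=\iota_z-\varphi-f(z)f\varphi$. Define signed measures on $\mathbb R^2$ by
$$\Gamma_{s,u}=\varphi\otimes\varphi+s\,(f\varphi)\otimes(f\varphi)+u\int\nu_z\otimes\nu_z\,\varphi(z)dz .$$
Orthonormality of $1$ and $f$ gives $\Gamma_{1,1}=\int\iota_z\otimes\iota_z\,\varphi(z)dz$. Also $\Gamma_{0,0}=h_0$, and
$$\Gamma_{\theta,0}=h_1=\tfrac12\sum_\pm\{(1\pm\sqrt\theta f)\varphi\}^{\otimes2}.$$
So on the triangle with vertices $(0,0)$, $(\theta,0)$, $(1,1)$, the measure $\Gamma_{s,u}$ is a mixture of tensor squares of probability measures.

Consider the polynomial $P(s,u)=\int G\,d\Gamma_{s,u}^{\otimes n}$. A partial derivative of order 1, 2 or 3 is a sum of at most $n^3$ terms. In each term at most three factors $\Gamma_{s,u}$ are replaced by the coefficient of $s$ or of $u$. We have $\|f\varphi\|\le1$ and $\int\|\nu_z\|^2\varphi(z)dz\le9$. On the triangle each term is therefore a mixture of integrals $\int G\,d(\mu\otimes\mu)$ in which $\|\mu\|^2$ has mean at most $9^3$.

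By (A2) these derivatives are at least $-\epsilon$, where $\epsilon=Cn^3/K$. So all partial derivatives of $\bar P=P+\epsilon e^{s+u}$ of orders 1, 2 and 3 are nonnegative on the triangle.

Put $q(s)=\bar P(s,s)$. Then $q''$ is nondecreasing on $[0,1]$, and $q'(0)\ge\bar P_s(0,0)$. For $0\le s\le\theta$,
$$0\le\bar P_{ss}(s,0)\le\bar P_{ss}(s,s)\le q''(s).$$
Taylor's formula now gives
$$
\begin{aligned}
0&\le\bar P(\theta,0)-\bar P(0,0)-\theta\bar P_s(0,0)=\theta^2\int_0^1(1-v)\bar P_{ss}(\theta v,0)\,dv\\
&\le\theta^2\int_0^1(1-v)q''(v)\,dv\le\theta^2\{\bar P(1,1)-\bar P(0,0)-\bar P_s(0,0)\}.
\end{aligned}
$$
Here $P(0,0)=a_0(g)$ and $P_s(0,0)=a_1(g)$. Both marginals of $\hat H_2(\cdot|\xi,\xi)$ equal $\hat H_1(\cdot|\xi)$, so $P(1,1)\le m(g)$ by the Cauchy–Schwarz inequality. Thus
$$-C\epsilon\le P(\theta,0)-a_0-\theta a_1\le\theta^2(m-a_0-a_1)+C\epsilon. \tag{A3}$$

*Step 3: Use of the bias.* For $g=f$, (2.4) gives $P(\theta,0)=\theta+O(\delta)$, $a_0=O(\delta)$ and $m=1+O(\delta)$. The right inequality in (A3) yields $(\theta-\theta^2)(1-a_1(f))\le C(\delta+\epsilon)$. For $g=\psi$, both $P(\theta,0)$ and $a_0$ are $O(\delta)$. The left inequality yields $a_1(\psi)\le C(\delta+\epsilon)$. Q.E.D.

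**Lemma C:** *If a product mixture satisfies (A1), there is an index $J(\omega)$ for which the left side of (2.5) is at most $C\Delta$.*

*Proof:* Let $\xi$ have distribution $\lambda$, and draw $Y$ from $Q_\omega(\cdot|\xi)$. Inner products and the norms $\|\cdot\|_p$ below are conditional on $\omega$. Put
$$F=f(Y),\qquad W_j=\langle F,f(\xi_j)\rangle,\qquad L=\sum_jW_jf(\xi_j),\qquad e=\|F-L\|_2 .$$
Let $\Pi$ be the projection on the span of the orthonormal system $1,f(\xi_1),\dots,f(\xi_n)$. For a product mixture,
$$a_1(f)=E|W|^2,\qquad a_0(\psi)+a_1(\psi)=E\|\Pi\psi(Y)\|_2^2 .$$
Hence (A1) gives $Ee^2\le2\Delta$ and $E\|\Pi\psi(Y)\|_2^2\le\Delta$.

Every $v$ in the span satisfies $\|v\|_4\le C\|v\|_2$, as one sees by expanding $v^4$. In particular $\|F+L\|_4\le C$. By Hölder's inequality,
$$|\langle F^2-L^2,v\rangle|\le e\,\|F+L\|_4\|v\|_4\le Ce\|v\|_2 .$$
Since $\psi(Y)=F^2-1-\kappa F$, it follows that $\Pi\psi(Y)$ is within distance $Ce$ of
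$$\Pi(L^2-1-\kappa L)=|W|^2-1+\kappa\sum_j(W_j^2-W_j)f(\xi_j).$$
Define $b\ge0$ by $b^2=(|W|^2-1)^2+\sum_jW_j^2(1-W_j)^2$. Because $\kappa\ne0$, we obtain $Eb^2\le C\Delta$.

Let $w$ be a point of $\{0,1\}^n$ nearest to $W$. Then $|W_j-w_j|\le2|W_j(1-W_j)|$, so $|W-w|\le2b$ and $\big||w|-1\big|\le3b$. Every $w\in\{0,1\}^n$ is within distance $3\big||w|-1\big|$ of a coordinate unit vector. So the coordinate unit vector nearest to $W$ is within distance $11b$ of it. Let $J$ be its index. Then
$$\|F-f(\xi_J)\|_2\le e+11b,$$
and we square and take expectations. Q.E.D.

**A bounded test function.** The following construction is used in Lemma D and in Theorem 5. Let $\tilde H$ be a product mixture, and suppose that $h\ge\varepsilon>0$ on a cube. Divide each side of the cube into $M$ equal intervals, and thus the cube into cells $z=I_1\times\dots\times I_k$.

Fix a smooth odd function $\chi\not\equiv0$, supported in $(-\frac12,\frac12)$, with $0\le\chi\le1$ on the positive axis. For an interval $I$ with midpoint $m_I$, put $\chi_I(u)=\chi((u-m_I)/|I|)$. Put further
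$$\chi_z(y)=\prod_i\chi_{I_i}(y_i),\qquad \bar\chi=\sum_z\chi_z,\qquad c_0=\varepsilon\int\bar\chi^2 .$$
The number $c_0>0$ does not depend on $M$.

Write $h$ as $\varepsilon$ times the indicator of the cube plus a remainder. Generate the rows from this mixture, and call a row *active* if it comes from the first part. For an active row $j$, let $\sigma_{ji}=\pm1$ indicate on which side of the midpoint of its interval $x_{ji}$ lies. Let $\mathcal G$ be generated by $\omega$, the set of active rows, the values of the other rows, and the cells and coordinatewise distances to the midpoints of the active rows.

Draw $Y$ from the product in (2.1). Given $\mathcal G$, the signs are independent and fair, and the pairs $(\xi^i,Y_i)$ are independent over $i$. For a set $S$ of active rows put
$$A_i(I,S)=E\Big[\chi_I(Y_i)\prod_{j\in S}\sigma_{ji}\,\Big|\,\mathcal G\Big].$$
Then
$$a(z,S):=E\Big[\chi_z(Y)\prod_{j\in S}\bar\chi(x_j)\,\Big|\,\mathcal G\Big]=\prod_{j\in S}|\bar\chi(x_j)|\ \prod_{i=1}^kA_i(I_i,S). \tag{A4}$$
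Bessel's inequality and $\sum_I\chi_I^2\le1$ give $\sum_{I,S}A_i(I,S)^2\le1$.

Call a family of pairs $(z,S)$ *simple* if no $S$ occurs in it twice. Since $k\ge2$, we may apply the Cauchy–Schwarz inequality to two of the factors $A_i$ and bound the others by 1. This gives
$$\sum|a(z,S)|\le1\quad\text{over every simple family.} \tag{A5}$$

Put $t=(2+2n/M^k)^{-1/2}$, so that $t\ge\frac12\min\{1,(M^k/n)^{1/2}\}$. Let $N_z$ be the set of active rows in $z$, and call $z$ *light* if $|N_z|\le t^{-2}$. Define
$$T(y)=\sum_{z\ \rm light}\chi_z(y)\ \mathrm{Im}\prod_{j\in N_z}\{1+\mathrm it\bar\chi(x_j)\}.$$
Then $|T|\le(1+t^2)^{1/(2t^2)}<2$, and $E[T(y)|\mathcal G]=0$ for each fixed $y$. Therefore $2r(\tilde H,h)\ge E\int T\,d(\tilde H-h)=ET(Y)$. Expanding the products, we obtain
$$2r(\tilde H,h)\ge E\sum_{z\ \rm light}\ \sum_{\emptyset\ne S\subset N_z}\mathrm{Im}\{(\mathrm it)^{|S|}\}\,a(z,S). \tag{A6}$$
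The family of pairs in (A6) is simple.

**Lemma D:** *Let $h$ be a continuous density with standard normal marginals. There are $c,d_0>0$, depending only on $h$, with the following property. If $\tilde H$ is a product mixture for which the left side of (2.5) is at most $d\in(0,d_0]$, then*
$$r(\tilde H,h)\ge c\min\{1,(nd^{k/2})^{-1/2}\}.$$

*Proof:* Choose a cube on which $h$ is bounded away from zero. Define $A_i^0$ and $a^0$ like $A_i$ and $a$, with the row $x_J$ in place of $Y$.

For nonempty $S\subset N_z$, $a^0(z,S)$ vanishes unless $S=\{J\}$, and then it equals $\bar\chi(x_J)^2$. Recall that $J$ is independent of the data. Given $J$ and the value of the active row $x_J$, the number of other active rows in its cell has mean at most $n/M^k$. By Markov's inequality the cell is light with probability at least $1/2$. So with $a^0$ in place of $a$, the right side of (A6) is at least $tc_0/2$.

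We now bound the effect of this replacement. We have $|\chi_I'|\le CMf'$ everywhere, and the intervals are disjoint. Hence
$$\sum_I\{\chi_I(y)-\chi_I(x)\}^2\le CM^2\{f(y)-f(x)\}^2 .$$
Put $v_i^2=\sum_{I,S}\{A_i(I,S)-A_i^0(I,S)\}^2$. Each column has distribution $\lambda$, so Bessel's inequality gives $Ev_i^2\le CM^2d$.

Replace the factors $A_i$ in (A4) by $A_i^0$ one at a time, and argue as for (A5). This gives $\sum|a-a^0|\le\sum_i|v_i|$ over every simple family. The coefficients in (A6) have modulus at most $t$, so
$$2r(\tilde H,h)\ge t\,(c_0/2-CM\sqrt d).$$
Take $M=\lfloor c_0/(4C\sqrt d)\rfloor$, which is at least 1 if $d_0$ is small. Q.E.D.

**Proof of Theorem 1:** Lemma A(ii) gives (2.1). Letting $K\to\infty$ in Lemma B gives (A1) with $\Delta=C\delta$. Now apply Lemma C. Q.E.D.

**Proof of Theorem 2:** Combine Theorem 1 with Lemma D, letting $d\downarrow0$ if $\delta=0$. Q.E.D.

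**Proof of Theorem 3:** Replacing $\hat H$ by $\hat H_l$, we may assume $l=k$. Take $N=n$ and $K=n^4$. Redrawing within intervals contracts total variation, preserves $h_0$, and changes $h_1$ by $O(1/n)$. Hence $\hat H^N$ satisfies M($K$), its bias (2.4) is at most $\delta+C/n$, and $r(\hat H^N,h_0)\le R_l$. By Lemma B it satisfies (A1) with $\Delta=C(\delta+1/n)$.

Lemma A(i) gives a product mixture $\tilde H$ with
$$E_{h_0}\|\hat H^N-\tilde H\|\le\eta=C\sqrt{\log n}/n .$$
Passing from $\hat H^N$ to $\tilde H$ changes $m$ and $a_0$ by $O(\eta)$. The sum in the definition of $a_1$ is always $O(n)$, and by Hoeffding's inequality it is $O(\sqrt{n\log n})$ outside an event of probability $n^{-2}$. So $a_1$ changes by $O(\eta\sqrt{n\log n}+1/n)$, which is $O(n^{-1/3})$. Thus $\tilde H$ satisfies (A1) with $\Delta=C(\delta+n^{-1/3})$.

Note that $R_l\ge R_2\ge\delta$. If $\delta+n^{-1/3}$ exceeds a suitable small constant, then $R_l\ge c$ for large $n$, which suffices since $e_l\le2$. Otherwise $\gamma^2=\delta+n^{-1/3}$, and Lemmas C and D apply to $\tilde H$ with $h=h_0$. Since $\eta=o(n^{-1/2})$, they give
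$$R_l\ge r(\tilde H,h_0)-\eta\ge c\min\{1,(n\gamma^l)^{-1/2}\}. \tag{A7}$$
The same argument gives (A7) for $l=2$.

It remains to show that $R_2\ge c\gamma^2$. If $\delta\ge n^{-1/3}$, then $R_2\ge\delta\ge\gamma^2/2$. If not, then $\gamma^2\le2n^{-1/3}$, and (A7) gives $R_2\ge cn^{-1/3}$. This proves $R_l\ge ce_l(\gamma)$.

Finally, $e_l(\gamma)\ge n^{-2/(l+4)}$ follows by distinguishing whether or not $\gamma\ge n^{-1/(l+4)}$. Q.E.D.

**Proof of Theorem 4:** Let $\mu$ and $V$ be the mean and variance matrix of $h$, let $\hat V$ be the sample variance matrix, and put $\rho=\sqrt{1-\gamma^2}$. Let $h^*$ be the average of the normal densities with means $\rho x_j+(1-\rho)\mu$ and variance matrix $\gamma^2V$. Comparing the normal kernels term by term gives
$$\|\hat S_\gamma-h^*\|\le C(|\bar x-\mu|+|\hat V-V|).$$
When $\hat V$ is close to $V$ this follows from Pinsker's inequality and $1-\rho\le\gamma$, and otherwise it is trivial. The right side has expectation $O(n^{-1/2})$.

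The Cauchy–Schwarz inequality with weight $(1+|x|)^{l+1}$ gives
$$E\|h^*-Eh^*\|\le C\Big\{\int(1+|x|)^{l+1}\,\mathrm{var}\,h^*(x)\,dx\Big\}^{1/2}\le C(n\gamma^l)^{-1/2}.$$

Finally, $Eh^*$ arises from $h$ by contraction towards $\mu$ with factor $\rho$, followed by convolution with $N(0,\gamma^2V)$. The contraction changes $h$ in $L^1$ by at most
$$|\log\rho|\int(lh+|x-\mu||\nabla h|)\,dx\le C\gamma^2 .$$
By Taylor's formula the convolution changes $h$ by at most $C\gamma^2\int|\nabla^2h|$. Convolution contracts $L^1$, so $\|Eh^*-h\|\le C\gamma^2$.

Since the risk never exceeds 2, (3.2) follows. Statements (i) and (ii) follow from (3.2) and Theorem 3, with $\gamma=n^{-1/(k+4)}$ for the upper bound in (ii). Q.E.D.

**Proof of Theorem 5:** By Lemma A(ii) we may take $\hat H$ to be a product mixture and use (A4)–(A6). For signs $\tau=(\tau_z)$ put
$$h_\tau=h+\varepsilon\beta\sum_z\tau_z\chi_z,\qquad \beta=c_1M^{-s},\qquad M=\lfloor c_2n^{1/(2s+k)}\rfloor .$$
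Choose $c_1\le1$ so small that every $h_\tau$ belongs to $\mathcal U$. Then choose $c_2$ so small that $r(\hat H,h_\tau)\le c_0\beta/4$ for all $\tau$ and all large $n$.

Let the $\tau_z$ be independent and fair. We have $|\sum_z\tau_z\chi_z|\le1$ and $E_\tau\sum_z\tau_z\int\chi_zh_\tau=c_0\beta$. Hence
$$E_\tau\sum_z\tau_zE_{h_\tau}\chi_z(Y)\ge3c_0\beta/4. \tag{A8}$$

Write $z(j)$ for the cell of the active row $j$. Passing from $h$ to $h_\tau$ multiplies the likelihood of the rows and their labels by $\prod_{j\ \rm active}\{1+\beta\tau_{z(j)}\bar\chi(x_j)\}$. The left side of (A8) is therefore
$$E\sum_{z,S}\beta^{|S|}\,E_\tau\Big[\tau_z\prod_{j\in S}\tau_{z(j)}\Big]\,a(z,S).$$
A pair $(z,S)$ contributes only if $z$ is the unique cell that contains an odd number of rows of $S$. These pairs form a simple family, and $|S|$ is odd for each of them. By (A5) the pairs with $|S|\ge3$ contribute at most $\beta^3$. Since $\beta\to0$, for large $n$ we obtain
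$$E\sum_{j\ \rm active}a(z(j),\{j\})\ge c_0/2 .$$

In (A6), the sets with $|S|\ge2$ contribute at most $t^3$ in modulus, again by (A5). By Chernoff's inequality, the probability that some cell is not light is at most $M^k\exp\{-n/(3M^k)\}$, which tends to zero. Hence
$$2r(\hat H,h)\ge t\{c_0/2-t^2-o(1)\}.$$
Since $t\asymp n^{-s/(2s+k)}$, the theorem follows. Q.E.D.
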